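\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Autoregressive models for populations observed through random sums of bounded variables: thresholds on the distribution of the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a softplus autoregression for the mean of a population of bounded positive variables, when each date supplies only the size and the sum of a random sample. Covariates are bounded. The sample sizes are i.i.d., have a known law and are independent of the population. No parametric form is imposed on the population or on the innovations. We show that variation in the sample size can remove the bias due to sampling error exactly, and we determine how much variation is needed. First, for every sample-size law, we characterize the continuous functions of the population mean whose expectation can be estimated at the parametric rate from independent sums, under a bounded-density condition. Next, let $\PP(n_t=n)=e^{-\gamma n+o(n)}$. For an explicit number $y_*$ determined by the complex singularities of the link, a corrected least squares estimator is $\sqrt T$-consistent under non-degenerate designs when $\gamma<2(y_*-\tanh y_*)$. For first-order models, and for models of any order whose coefficients range over a nonnegative simplex, no estimator attains this rate uniformly when $\gamma$ is larger. In these models the threshold moves to $2\log\cosh y_*$ if the individual measurements are kept. With either kind of data, Poisson sample sizes give a minimax risk that decays more slowly than every power of $T$, and bounded sample sizes do not identify the parameter.
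\end{abstract}

\section{Introduction}

Ecologists who follow a forest stand or a fish stock rarely measure all of it. They measure a sample whose size changes from year to year, and the record that remains is often a total and a head count. The scientific questions concern the population: how strongly does its growth carry over to the next year, and how does it respond to climate or to defoliation?

Debaly, Marchand and Montoro Girona (2022) proposed a semi-parametric autoregression for such random sums. It has a softplus link, leaves the law of the individual measurements unspecified, and can be fitted from the sums and the sample sizes. Like related models for positive and count series (Aknouche and Francq, 2021; Wei\ss, Zhu and Hoshiyar, 2022), it is driven by the observations: next year's expected growth depends on this year's \emph{sample} mean. A stand, however, grows in the same way whichever trees are cored. If the recursion is placed on the \emph{population} mean, the lagged regressor is observed with an error of unknown, time-varying law, inside a nonlinear link. We ask whether sums and sample sizes are then still enough.

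The usual remedies need more information. Ecological state-space models specify the law of the observation error (Dennis et al., 2006), and so does simulation-extrapolation (Cook and Stefanski, 1994). Deaton (1985) corrects linear models for cohort means with variances computed from individual records. Nonlinear errors-in-variables methods use a repeated measurement (Schennach, 2004) or an instrument with completeness conditions (Hu and Schennach, 2008). Analytic functions of a mean can be estimated without bias from a random number of draws (Nacu and Peres, 2005; Cesa-Bianchi, Shalev-Shwartz and Shamir, 2010; Chopin, Crucinio and Singh, 2024), but these constructions use the draws individually. Minimax theory with unequal sample sizes exists for binomial mixtures (Lee and Kennedy, 2026), where the sum is sufficient. For general populations it is not: answering a question of Aldous, Evans and Zhou (1999) showed that the laws of all the partial sums need not determine the law of an exchangeable sequence; see also Lin (2016).

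Our starting point is classical. The bias of a polynomial of a sample mean is a polynomial in $1/n$, and so it can be extrapolated away. This is the principle of the generalized jackknife (Schucany, Gray and Owen, 1971; Jiao, Han and Weissman, 2018). We prove a converse: every square-integrable unbiased estimator based on one sum performs this extrapolation on each of its Chebyshev coefficients. This gives an exact criterion for estimation at the parametric rate, in terms of the Christoffel function of the law of $1/n$. We compute the growth of that function for geometric tails. We then obtain the critical tail for the autoregression, both with sums and with individual measurements. The two critical values differ, so there are sampling designs under which the parametric rate is attainable only if the individual records are kept. To our knowledge the criterion and both thresholds are new. The thresholds concern bounded variables and exogenous sample sizes of known law. Their sharpness is proved under a condition on the parameter set that is automatic for one lag, the order selected by Debaly et al.\ for their data.

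Section \ref{s:model} defines the model and describes what sums reveal about a population mean. Section \ref{s:est} gives the estimator and the thresholds, and Section \ref{s:app} translates them into sample sizes. The lemmas and proofs are in Section \ref{s:proofs}.

\section{Model and estimability results}\label{s:model}

The population at time $t\in\mathbb Z$ is a random probability measure $\mu_t$ on a known interval $I=[\lambda_0-r,\lambda_0+r]\subset[0,\infty)$. Its mean is $\Lambda_t$. The covariates $X_t$ take values in $\cX\subset\R^m$, $m\ge0$. Put $\mathcal F_t=\sigma(\mu_s,X_{s+1},\,s\le t)$ and $W_t=(\Lambda_{t-1},\dots,\Lambda_{t-p},X_t)$. The only restriction on the dynamics is that, for some $\theta=(\delta,\omega,\alpha,\beta)\in\Theta$,
\begin{equation}\label{e:dyn}
\E[\Lambda_t\mid\mathcal F_{t-1}]=g_\theta(W_t):=\phi_\delta\Big(\omega+\sum_{j=1}^p\alpha_j\Lambda_{t-j}+\beta^\top X_t\Big),
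\end{equation}
where $\phi_\delta(\eta)=\log(1+\delta+e^\eta)$. The true value is denoted by $\theta_0$. If $\delta$ is known, it is dropped from $\theta$. The observations are $X_t$, $n_t$ and
\begin{equation}\label{e:obs}
Y_t=\sum_{l=1}^{n_t}\zeta_{l,t}.
\end{equation}
Given the whole latent process $(\mu_t,X_t)_{t\in\mathbb Z}$, the $\zeta_{l,t}$ are independent and $\zeta_{l,t}$ has law $\mu_t$. The $n_t$ are i.i.d.\ and independent of all these variables, with known probabilities $q_n=\PP(n_t=n)$, $n\ge1$.

\begin{note}[Relation to the observation-driven model]
Suppose that the recursion of Debaly et al.\ (2022) holds for a complete census of one site, with bounded variables, and let $\mu_t$ be the empirical distribution of that census. Then \eqref{e:dyn} is their conditional mean equation, and \eqref{e:obs} is sampling with replacement. Our negative results do not contradict their theorems, in which the observed mean itself drives the process.
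\end{note}

We first leave the dynamics aside and map $I$ affinely onto $[-1,1]$. On this scale, $z$ denotes the mean of a population and $\bar Z$ the mean of a sample from it. Let $\varpi$ be the arcsine law on $[-1,1]$. Its orthonormal polynomials are $\psi_0=1$ and $\psi_k(z)=\sqrt2\cos(k\arccos z)$, and we write $\hat g_k=\int g\psi_k\,d\varpi$. With $n$ distributed according to $q$, set $K_0=1$ and
\[
K_k=\sup\{P(0)^2:\ P\text{ a real polynomial},\ \deg P<k,\ \E P(1/n)^2\le1\},\qquad k\ge1 .
\]
Thus $1/K_k$ is the Christoffel function of the law of $1/n$ at the origin. The number $K_k$ is finite exactly when $n$ takes at least $k$ values. In that case there is a unique polynomial $w_k(n)$ in $1/n$, of degree less than $k$, such that $\E[w_k(n)P(1/n)]=P(0)$ whenever $\deg P<k$. It satisfies $\E w_k(n)^2=K_k$. We put $w_0=1$.

A law $Q$ of a random population is called \emph{$M$-regular} if, for every fixed sample size, the law of $\bar Z$ has a density at most $M$ with respect to $\varpi$.

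\begin{theo}\label{t:crit}
Let $q$ be any sample-size law, let $g$ be continuous on $[-1,1]$, and let $M>1$. Let $R_T$ be the minimax mean squared error for estimating $\E_Qg(z)$ over $M$-regular laws $Q$, from $T$ independent copies of $(n,\bar Z)$. With the convention $0\cdot\infty=0$,
\[
\sup_T\,TR_T<\infty\quad\Longleftrightarrow\quad \sum_{k\ge0}\hat g_k^2K_k<\infty .
\]
When the series converges, $\sum_k\hat g_kw_k(n)\psi_k(\bar Z)$ is an unbiased estimator with variance at most $M\sum_k\hat g_k^2K_k$.
\end{theo}

\begin{note}[Finitely many sample sizes]
If $n$ takes exactly $d$ values, the functions that pass this test are the polynomials of degree at most $d$. Samples of sizes one and two therefore give the variance of the population mean at the parametric rate. Samples of constant size do not, however large that size is.
\end{note}

We say that $q$ has \emph{tail exponent} $\gamma\in[0,\infty]$ if $-n^{-1}\log q_n\to\gamma$. Geometric and negative binomial laws have $0<\gamma<\infty$. Poisson and bounded laws have $\gamma=\infty$. All laws are conditioned to be positive. Define two increasing bijections of $[0,\infty]$:
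\begin{align*}
\Gamma^{\rm sum}(y)&=2(y-\tanh y)=2\int_0^y\tanh^2s\,ds,\\
\Gamma^{\rm ind}(y)&=2\log\cosh y=2\int_0^y\tanh s\,ds .
\end{align*}

\begin{theo}\label{t:chris}
If $q$ has tail exponent $\gamma$, then $(2k)^{-1}\log K_k$ converges to the solution $y$ of $\Gamma^{\rm sum}(y)=\gamma$.
\end{theo}

\section*{Role of the link function}

The decay of $\hat g_k$ is governed by the largest ellipse
\[
\cE_y=\{z\in\mathbb C:|z-1|+|z+1|<2\cosh y\}
\]
in which $g$ is holomorphic. The softplus function has branch points at $\log(1+\delta)\pm\mathrm i\pi$. We therefore define $y(\theta,x)$ by
\[
2\cosh y(\theta,x)=|z^\circ-1|+|z^\circ+1|,\qquad
z^\circ=\frac{\log(1+\delta)+\mathrm i\pi-\omega-\beta^\top x-\lambda_0\sum_j\alpha_j}{r\sum_j|\alpha_j|},
\]
with $y(\theta,x)=\infty$ if $\alpha=0$. Put $y_*=\min_{\Theta\times\cX}y(\theta,x)$. We use the following assumptions.
\begin{itemize}
\item[(A.1)] $\Theta$ and $\cX$ are compact convex sets with non-empty interior, $\delta\ge0$ on $\Theta$, and every $g_\theta$ maps $I^p\times\cX$ into the interior of $I$.
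\item[(A.2)] $q$ has tail exponent $\gamma$.
\item[(A.3)] The set $\Theta_1=\{\theta\in\Theta:\alpha_2=\dots=\alpha_p=0\}$ has more than one point, and $y_*=y(\theta_*,x_*)$ for some $(\theta_*,x_*)\in\Theta_1\times\cX$.
\end{itemize}
Under (A.1), $0<y_*<\infty$. Assumption (A.3) is needed only for the lower bounds. It is automatic when $p=1$. It also holds for every $p$ when $\Theta$ is the product of a set of values of $(\delta,\omega,\beta)$ and a simplex $\{\alpha_j\ge0,\ \sum_j\alpha_j\le\bar\alpha\}$, because $y(\theta,x)$ then depends on $\alpha$ only through $\sum_j\alpha_j$.

\section{Estimation and asymptotic properties}\label{s:est}

The samples are observed for $1-p\le t\le T$ and the covariates for $1\le t\le T$. We compare two schemes. In the scheme ``sum'' each sample is recorded as $(n_t,Y_t)$. In the scheme ``ind'' all the $\zeta_{l,t}$, $l\le n_t$, are recorded. Symbols without a superscript refer to either scheme.

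Let $z_t=(\Lambda_t-\lambda_0)/r$ and $\bar Z_t=(Y_t/n_t-\lambda_0)/r$. A \emph{proxy system} is a sequence of fixed functions $U_{k,t}$, $k\ge0$, of the sample recorded at time $t$ such that, for some $y_1<y_*$ and $C<\infty$,
\begin{equation}\label{e:proxy}
\E[U_{k,t}\mid\mu_t]=\psi_k(z_t),\qquad \E[U_{k,t}^2\mid\mu_t]\le Ce^{2ky_1}.
\end{equation}
For sums we take $U_{k,t}=w_k(n_t)\psi_k(\bar Z_t)$. The choice for individual data is given in Lemma \ref{l:proxy}. Given a function $H$ with Chebyshev expansion
\[
H(W_t)=\sum_{\mathbf k\in\mathbb N^p}H_{\mathbf k}(X_t)\prod_{j=1}^p\psi_{k_j}(z_{t-j}),
\qquad\text{put}\quad
\mathcal U_tH=\sum_{\mathbf k\in\mathbb N^p}H_{\mathbf k}(X_t)\prod_{j=1}^pU_{k_j,t-j}.
\]
The corrected least squares estimator is
\begin{equation}\label{e:est}
\hat\theta_T\in\mathop{\rm argmin}_{\theta\in\Theta}\frac1T\sum_{t=1}^T\ell_t(\theta),\qquad
\ell_t(\theta)=\frac12\,\mathcal U_t(g_\theta^2)-\frac{Y_t}{n_t}\,\mathcal U_tg_\theta .
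\end{equation}

Even a census is uninformative if the regressors do not vary. We measure their variation by
\[
\kappa_T=\inf_{\theta\in\Theta\setminus\{\theta_0\}}\frac1T\sum_{t=1}^T\frac{(g_\theta-g_{\theta_0})^2(W_t)}{|\theta-\theta_0|^2}.
\]
For a stationary process, $\kappa$ denotes the same infimum with the time average replaced by an expectation.

\begin{theo}\label{t:upper}
Assume (A.1), (A.2) and $\gamma<\Gamma(y_*)$. Then a proxy system exists, and there is a constant $C$ such that, for all $T$, all $\theta_0\in\Theta$ and all processes satisfying \eqref{e:dyn}--\eqref{e:obs},
\[
\E\big[\kappa_T^2|\hat\theta_T-\theta_0|^2\big]\le C/T .
\]
If moreover $(\mu_t,X_t)$ is stationary and ergodic, $\kappa>0$, and $\theta_0$ is interior to $\Theta$, then
\[
\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,J^{-1}VJ^{-1}),
\]
where $J=\E[\nabla g_{\theta_0}(W_0)\nabla g_{\theta_0}(W_0)^\top]$ and $V=\sum_{|j|\le p}\E[\nabla\ell_0(\theta_0)\nabla\ell_j(\theta_0)^\top]$.
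\end{theo}

\begin{note}[Unbounded individual measurements]\label{n:unb}
Suppose that $\Lambda_t\in I$, but that $\mu_t$ only satisfies $\int e^{s(\zeta-\Lambda_t)}\mu_t(d\zeta)\le e^{v_0s^2}$ for $|s|\le s_0$, with known $v_0,s_0>0$. This allows exponential populations, and gamma populations of fixed shape. Under (A.1) and (A.2), the conclusions of Theorem \ref{t:upper} still hold for sums, with other proxies, for all sufficiently small $\gamma$. This is proved along with the theorem. No sharp threshold is claimed in this case.
\end{note}

Our main result says that the condition in Theorem \ref{t:upper} is a property of the statistical problem and not of the estimator. Define the minimax risk
\[
\cR_T=\inf_{\tilde\theta}\ \sup\ \E\big[\kappa_T^2|\tilde\theta-\theta_0|^2\big].
\]
The infimum is over all estimators in the given scheme. The supremum is over $\theta_0\in\Theta$ and all processes satisfying \eqref{e:dyn}--\eqref{e:obs}.

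\begin{theo}\label{t:main}
Assume (A.1)--(A.3). Then
\[
\begin{array}{llll}
\cR_T^{\rm sum}\asymp1/T&\text{if }\gamma<2(y_*-\tanh y_*),\quad&T\cR_T^{\rm sum}\to\infty&\text{if }\gamma>2(y_*-\tanh y_*),\\[3pt]
\cR_T^{\rm ind}\asymp1/T&\text{if }\gamma<2\log\cosh y_*,&T\cR_T^{\rm ind}\to\infty&\text{if }\gamma>2\log\cosh y_* .
\end{array}
\]
\end{theo}

The lower bounds use only stationary ergodic Markov chains for which $\kappa_T$ stays away from zero with high probability. For lighter tails the loss is severe.

\begin{theo}\label{t:light}
Assume (A.1) and (A.3).
\begin{itemize}
\item[(i)] If $q$ is a Poisson law conditioned to be positive, then in both schemes $\log(1/\cR_T)\asymp\log T/\log\log T$.
\item[(ii)] If $n_t$ is bounded, there are two stationary ergodic processes satisfying \eqref{e:dyn}, with different parameters and with $\kappa>0$, under which the covariates and the individual data have the same joint law.
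\end{itemize}
\end{theo}

\section{Application to sampling design}\label{s:app}

Take $p=1$ and let $\bar\alpha$ be the largest value of $|\alpha_1|$ on $\Theta$. Suppose that, at this value, the linear predictor at the centre of $I$ can equal $\log(1+\delta)$, where the link bends most. Then $\sinh y_*=1/u$, where $u=r\bar\alpha/\pi$. Geometric sample sizes of mean $\nu$ have $\gamma=-\log(1-1/\nu)$. By Theorem \ref{t:main}, the critical mean sample size is $1/(1-e^{-\Gamma(y_*)})$. With individual records it equals $1+u^2$. With sums it is equivalent to $\frac32u^3$ as $u\to\infty$.

\begin{center}
\begin{tabular}{lrrrr}\hline
$u=r\bar\alpha/\pi$&1&2&3&5\\\hline
Critical mean size, individual records&2&5&10&26\\
Critical mean size, sums&3.4&15.2&45.1&194.8\\\hline
\end{tabular}
\end{center}

For example, with $u=3$ and twenty trees per year on average, the parametric rate is uniformly attainable from the individual ring series but not from the yearly totals. The simulations of Debaly et al.\ (2022) use Poisson sizes, and their sites contain at most 23 trees. For the population model \eqref{e:dyn}, these are the two designs of Theorem \ref{t:light}. These statements concern worst-case rates, and they do not measure the bias in a particular data set.

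\section{Proofs for the main results}\label{s:proofs}

Populations are rescaled to $[-1,1]$ throughout. The positive constants $c,C$ may change from line to line. We use two standard facts (Trefethen, 2013, Chapter 8):
\begin{equation}\label{e:cheb}
|\psi_k|\le\sqrt2e^{ky}\ \text{ on }\overline{\cE_y},\qquad
|\hat H_k|\le\sqrt2e^{-ky}\sup_{\cE_y}|H|\ \text{ for $H$ holomorphic in $\cE_y$}.
\end{equation}
Let $\xi$ be centred with all moments finite, and let $\bar\xi_n$ be the mean of $n$ independent copies. The moment--cumulant formula gives
\begin{equation}\label{e:cum}
\E\bar\xi_n^{\,j}=\sum_{1\le l\le j/2}m_{j,l}\,n^{l-j},\qquad j\ge1 .
\end{equation}
Here $m_{j,l}$ is the sum, over partitions of $\{1,\dots,j\}$ into $l$ blocks of size at least two, of the corresponding products of cumulants of $\xi$. Hence, for a fixed population and $k\ge1$, the expectation of $\psi_k(\bar Z)$ given $n$ is a polynomial in $1/n$ of degree less than $k$, with constant term $\psi_k(z)$. In particular,
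\begin{equation}\label{e:unb}
\E[w_k(n)\psi_k(\bar Z)\mid\mu]=\psi_k(z)\qquad\text{whenever }K_k<\infty .
\end{equation}

\subsection{The structure of unbiased estimators}

Let $\cS$ be the linear span of the laws that are $M$-regular for some $M$. Let $P_0=q\otimes\varpi$ and $\cH=L^2(P_0)$. Each $\sigma\in\cS$ induces a signed law of $(n,\bar Z)$, and $\D\sigma$ denotes its density with respect to $P_0$, which is bounded. For a bounded function $G$ of the population mean, $G\sigma\in\cS$ is the measure with density $G(z)$ with respect to $\sigma$, and $\sigma(G)$ is its total mass. For a bounded function $s$, let $[s]\in\cS$ be the mixture of one-point populations whose location has signed law $s\,d\varpi$. The map $\D$ is linear and positive, and
\begin{equation}\label{e:D}
\D[1]=1,\qquad \sigma(1)=\langle1,\D\sigma\rangle,\qquad\sigma(z)=\langle\bar Z,\D\sigma\rangle .
\end{equation}
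For $f\in\cH$ put $F_i(z)=\sum_nq_nn^{-i}f(n,z)$, and define $F_i^*$ from $f^*\in\cH$ in the same way.

\begin{lem}\label{l:struct}
Let $G$ be smooth and $g$ continuous on $[-1,1]$. Suppose that $f,f^*\in\cH$ satisfy
$\langle f,\D\sigma\rangle+\langle f^*,\D(G\sigma)\rangle=\sigma(g)$ for all $\sigma\in\cS$. Then $F_0+GF_0^*=g$ almost everywhere and, as distributions on $(-1,1)$,
\[
\partial^{\,i+l}F_i+G\,\partial^{\,i+l}F_i^*=0,\qquad1\le l\le i .
\]
\end{lem}

\paragraph{Proof of Lemma \ref{l:struct}}
Let $\chi\in C_c^\infty(-1,1)$ and let $\xi$ be bounded and centred. For small $|\eps|$, let $\sigma_\eps$ be the mixture of the laws of $z+\eps\xi$ with weight $\chi(z)\,dz$. It belongs to $\cS$, because convolution does not increase the supremum of a Lebesgue density and $dz\le\pi\,d\varpi$. We have
\[
\langle f,\D\sigma_\eps\rangle=\sum_nq_n\int f(n,z)\,\E\chi(z-\eps\bar\xi_n)\,dz .
\]
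The same formula holds for $\langle f^*,\D(G\sigma_\eps)\rangle$, with $f^*$ and $G\chi$. The sum of the two is $\int g\chi\,dz$ for all small $\eps$. Taking $\eps=0$ gives the first claim.

The $\bar\xi_n$ are uniformly bounded and $\sum_nq_n\int|f(n,z)|dz<\infty$, and likewise for $f^*$. We may therefore differentiate $j$ times at $\eps=0$. By \eqref{e:cum},
\[
\sum_{1\le l\le j/2}m_{j,l}\big(\partial^jF_{j-l}+G\,\partial^jF^*_{j-l}\big)=0 .
\]
Take for $\xi$ a centred Bernoulli variable with small success probability $b$. Its cumulants of orders $2,\dots,j$ are $b+O(b^2)>0$, so all the $m_{j,l}$ are positive. Replacing $\xi$ by a sum of $N$ independent copies multiplies $m_{j,l}$ by $N^l$. The identity holds for every $N$, so each term vanishes. Set $i=j-l$. $\square$

\paragraph{Proof of Theorem \ref{t:crit}}
Suppose that the series converges. The functions $w_k(n)\psi_k(\bar Z)$ are orthogonal in $\cH$, with squared norms $K_k$. Hence the proposed estimator converges in $\cH$, and in $L^2$ under each $M$-regular law, with the stated variance bound. The law of $z$ is the weak limit of the laws of $\bar Z$ as the sample size grows, so it too has density at most $M$. Summing \eqref{e:unb} now shows that the estimator is unbiased.

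Conversely, let $\sup_TTR_T<\infty$. We claim that $|\sigma(g)|\le C\|\D\sigma\|$ on $\cS$. By \eqref{e:D} we may subtract $\sigma(1)[1]$ from $\sigma$, so it suffices to treat differences of regular laws. Suppose that regular laws $Q^0,Q^1$ satisfy $\Delta:=Q^1(g)-Q^0(g)>0$ and $\|\D(Q^1-Q^0)\|\le\eps\Delta$. For small $h$, the laws $(1-h)[1]+hQ^i$ are $M$-regular. Their targets differ by $h\Delta$, and the $\chi^2$ divergence for one observation is at most $2(h\eps\Delta)^2$. With $h=(2\eps\Delta\sqrt T)^{-1}$, the $T$-fold laws are within $1/2$ in total variation, by Pinsker's inequality. Le Cam's two-point bound gives $\liminf TR_T\ge c/\eps^2$, with $c$ universal. Thus $\eps$ cannot be arbitrarily small, which proves the claim.

By the Riesz theorem, there is $f\in\cH$ with $\langle f,\D\sigma\rangle=\sigma(g)$ on $\cS$. This step is the duality of van der Vaart (1991); see also Polyanskiy and Wu (2019). Lemma \ref{l:struct}, with $f^*=0$ and $l=1$, shows that $F_0=g$ and that $F_i$ is a polynomial of degree at most $i$ for $i\ge1$. Let $\hat f_k(n)$ be the $k$th Chebyshev coefficient of $f(n,\cdot)$. Then
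\[
\E[\hat f_k(n)P(1/n)]=P(0)\hat g_k\qquad\text{whenever }\deg P<k .
\]
The Cauchy--Schwarz inequality gives $\hat g_k^2K_k\le\E\hat f_k(n)^2$ for $k\ge1$. These bounds sum to at most $\|f\|^2$. $\square$

\subsection{The cost of extrapolation}

The method of this subsection is that of constrained equilibrium measures for discrete orthogonal polynomials (Rakhmanov, 1996; Dragnev and Saff, 1997). The form of the measure, built from arcsine laws, is suggested by Kuijlaars and Van Assche (1999). We verify directly all that is needed.

\begin{lem}\label{l:nodes}
Let $\rho\le1$ be a probability density on $(0,\infty)$ with bounded support and quantile function $Q_\rho$. Put $\Phi(x)=\int\log|1-s/x|\,\rho(s)\,ds$. Fix an integer $n_0\ge0$ and let $N_j=n_0+\lceil kQ_\rho(j/k)\rceil$, $1\le j\le k$. These integers are distinct and, uniformly over integers $n\ge1$,
\[
\log\prod_{j:N_j\ne n}|1-N_j/n|=k\Phi(n/k)+o(k).
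\]
\end{lem}

\paragraph{Proof of Lemma \ref{l:nodes}}
Since $\rho\le1$, successive values of $kQ_\rho(j/k)$ differ by at least one. The empirical law of the $N_j/k$ converges to $\rho$ in the Wasserstein distance of order one. For fixed $\eps>0$, the functions $s\mapsto\log\max(|s-n/k|,\eps)$ are $1/\eps$-Lipschitz. Their sums over the points $N_j/k$ therefore equal $k$ times their integrals, up to $o(k)$, uniformly in $n$.

Removing the truncation changes the integral by at most $2\eps$. Omitting a possible term $N_j=n$ and removing the truncation changes the sum by at most
\[
|\log\eps|+2\sum_{1\le d\le\eps k}\log(\eps k/d)\le|\log\eps|+2\eps k .
\]
As $\eps$ is arbitrary, $\sum_{N_j\ne n}\log|N_j/k-n/k|=k\int\log|s-n/k|\rho(s)ds+o(k)$ uniformly. Subtract $k\log(n/k)$ from both sides. If $n$ is one of the $N_j$, this leaves one extra term, of size $O(\log k)$. $\square$

\begin{lem}\label{l:ext}
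Let $0<y<\infty$ and let $q$ have tail exponent $\gamma$.
\begin{itemize}
\item[(i)] If $\gamma<\Gamma^{\rm sum}(y)$, then $K_k\le e^{2ky+o(k)}$.
\item[(ii)] If $\gamma>\Gamma^{\rm sum}(y)$, there are polynomials $P_k$ of degree $k$ with $P_k(0)=1$, $P_k'(0)=O(k^2)$ and $\E P_k(1/n)^2\le e^{-2ky+o(k)}$.
\end{itemize}
\end{lem}

\paragraph{Proof of Lemma \ref{l:ext}}
Put $\tau=y-\tanh y$ and $x_\pm=(1\mp1/\cosh y)^{-1}$. Let $S=1-\xi/\cosh y$, where $\xi$ has law $\varpi$, and let $\upsilon$ be independent of $S$ and uniform on $[0,1]$. The density of $\upsilon/S$ is
\[
\rho(s)=\E[S\,\mathbf 1\{sS\le1\}].
\]
It is at most $\E S=1$, equals $1$ on $(0,x_-]$, and vanishes beyond $x_+$.

The arcsine law satisfies $\E\log|x-\xi|=\mathfrak g(x)-\log2$ for real $x$, where $\mathfrak g(x)=\operatorname{arccosh}\max(|x|,1)$. Therefore
\begin{equation}\label{e:pot}
\E\log|1-u/S|=\mathfrak g((1-u)\cosh y)-y ,
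\end{equation}
and averaging over $u=\upsilon/x$ gives
\[
\Phi(x)=-y+x\int_0^{1/x}\mathfrak g((1-u)\cosh y)\,du .
\]
The integrand is nonnegative and vanishes on $[1/x_+,1/x_-]$. Its integral over $[0,1/x_+]$ is $(\cosh y)^{-1}\int_1^{\cosh y}\operatorname{arccosh}s\,ds=\tau$. Consequently
\begin{equation}\label{e:var}
\Phi(x)\ge-y+\tau x\ \text{ for }0<x\le x_+,\qquad\Phi(x)\le-y+\tau x\ \text{ for }x\ge x_- .
\end{equation}

(i) Choose $n_0$ such that $q_n\ge e^{-2\tau n}$ for $n\ge n_0$. Lagrange interpolation gives, for $\deg P<k$,
\begin{equation}\label{e:lag}
P(0)=\sum_{j=1}^kc_jP(1/N_j),\qquad c_j=\prod_{i\ne j}(1-N_i/N_j)^{-1}.
\end{equation}
Hence $K_k\le\sum_jc_j^2/q_{N_j}$. We have $N_j/k\le x_++o(1)$, and $\Phi$ is continuous at $x_+$. Lemma \ref{l:nodes} and \eqref{e:var} thus give $|c_j|\le e^{ky-\tau N_j+o(k)}$, which proves (i).

(ii) Take $n_0=0$ and $P_k(u)=\prod_j(1-N_ju)$. Since $N_j=j$ for $j\le kx_-$, we have $P_k(1/n)=0$ for $n\le kx_-$. For larger $n$, Lemma \ref{l:nodes} and \eqref{e:var} give $|P_k(1/n)|\le e^{-ky+\tau n+o(k)}$. Finally $\E e^{2\tau n}<\infty$, and $|P_k'(0)|=\sum_jN_j=O(k^2)$. $\square$

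\paragraph{Proof of Theorem \ref{t:chris}}
Part (ii) of Lemma \ref{l:ext} gives $K_{k+1}\ge e^{2ky-o(k)}$ whenever $\Gamma^{\rm sum}(y)<\gamma$. Part (i) gives the opposite bound whenever $\Gamma^{\rm sum}(y)>\gamma$. $\square$

\subsection{The estimator}

\begin{lem}\label{l:proxy}
Under (A.1) and (A.2), a proxy system exists in either scheme if $\gamma<\Gamma(y_*)$. In the setting of Note \ref{n:unb}, one exists for sums if $\gamma$ is small enough.
\end{lem}

\paragraph{Proof of Lemma \ref{l:proxy}}
Choose $0<y_1<y_*$ with $\gamma<\Gamma(y_1)$. For sums, \eqref{e:proxy} follows from \eqref{e:unb}, the bound $|\psi_k|\le\sqrt2$ and Theorem \ref{t:chris}.

For individual data, attach to each $u\in\partial\cE_{y_1}$ the affine function
\[
a_u(z)=\frac1{\cosh y_1}\Big(\frac{|1+u|}{1+u}\,\frac{1+z}2+\frac{|1-u|}{1-u}\,\frac{1-z}2\Big).
\]
Then $a_u(u)=1$, $|a_u|\le1/\cosh y_1$ on $[-1,1]$, and the slope $a_u'$ has modulus at most one. Thus $(u-z)^{-1}=a_u'\sum_{j\ge0}a_u(z)^j$ on $[-1,1]$. Choose $n_0$ with $q_n>0$ for $n\ge n_0$. For a sample $Z_1,\dots,Z_n$, put
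\[
U_k=\frac{\mathbf 1\{n\ge n_0\}}{q_n}\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{\partial\cE_{y_1}}\psi_k(u)\,a_u'\prod_{l=1}^{n-n_0}a_u(Z_l)\,du .
\]
By Cauchy's formula its mean is $\psi_k(z)$. Its second moment is at most
$Ce^{2ky_1}\sum_{n\ge n_0}q_n^{-1}(\cosh y_1)^{-2n}$, and this series converges because $\gamma<2\log\cosh y_1$.

For Note \ref{n:unb}, take $y=y_*/4$ and define $S,\upsilon,x_+$ as in the proof of Lemma \ref{l:ext}. For $L\ge1$, apply Lemma \ref{l:nodes} to the density of $L(1+\upsilon)/S$, with $n_0$ as just chosen. This density is at most one and is supported in $[L/2,2Lx_+]$. By \eqref{e:pot}, $\Phi\ge-y$, so the weights in \eqref{e:lag} satisfy $|c_j|\le e^{ky+o(k)}$. Put $U_0=1$ and
\[
U_k=\psi_k(\bar Z)\sum_jc_j\mathbf 1\{n=N_j\}/q_{N_j},
\]
which is unbiased by \eqref{e:cum} and \eqref{e:lag}. Since $\operatorname{arccosh}(1+d)\le\sqrt{2d}\le y+d/(2y)$, we have $\psi_k(\bar Z)^2\le2\exp(2ky+k|\bar Z-z|/y)$. For $L$ large and any sample size $n\ge Lk/2$, the expectation of this bound is at most $4\exp(2ky+Ck^2/n)\le4e^{3ky}$. Hence $\E[U_k^2\mid\mu]\le\exp(5ky+2Lx_+\gamma k+o(k))$. As $2y_*=8y$, this gives \eqref{e:proxy} when $\gamma<y/(Lx_+)$. $\square$

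\paragraph{Proof of the risk bound in Theorem \ref{t:upper}}
Fix $y_2\in(y_1,y_*)$. The function $\phi_\delta$ is holomorphic off the two rays $\{\log(1+\delta)+\mathrm is:|s|\ge\pi\}$. When each rescaled lag ranges over $\overline{\cE_{y_2}}$, the linear predictor ranges over a real translate of $r\sum_j|\alpha_j|\,\overline{\cE_{y_2}}$. This set is convex and symmetric about the real axis, and it omits the endpoints of the rays. It therefore omits the rays.

By compactness, $g_\theta$, $g_\theta^2$ and each of their $\theta$-derivatives are holomorphic and bounded on $\cE_{y_2}^p$, uniformly in $(\theta,x)$. Applying \eqref{e:cheb} in each variable shows that $\ell_t$ is smooth in $\theta$, and that each derivative is bounded by a constant times
\[
\Xi_t=(1+Y_t/n_t)\prod_{j=1}^p\sum_{k\ge0}e^{-ky_2}|U_{k,t-j}| .
\]
Conditional independence, \eqref{e:proxy} and Minkowski's inequality give $\E\Xi_t^2\le C$. This also holds in the setting of Note \ref{n:unb}.

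Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the samples up to time $t$. Put
\[
d_t(\theta)=\ell_t(\theta)-\big(\tfrac12g_\theta^2-g_{\theta_0}g_\theta\big)(W_t),\qquad\Delta_T=\frac1T\sum_{t=1}^Td_t .
\]
Given the latent process and the samples up to time $t-p-1$, the mean of $d_t(\theta)$ is $(g_{\theta_0}(W_t)-\Lambda_t)g_\theta(W_t)$. Those samples are independent of $\Lambda_t$ given $\mathcal F_{t-1}$. Hence \eqref{e:dyn} yields
\begin{equation}\label{e:md}
\E[d_t(\theta)\mid\mathcal G_{t-p-1}]=0 ,
\end{equation}
and the same holds for every $\theta$-derivative. Since $d_t$ is $\mathcal G_t$-measurable, terms more than $p$ apart are uncorrelated. So each derivative of $\Delta_T$ has second moment at most $C/T$, uniformly in $\theta$. Sobolev's inequality on $\Theta$ then gives $\E\sup_\Theta|\nabla\Delta_T|^2\le C/T$. Comparing the criterion at $\hat\theta_T$ and at $\theta_0$, we obtain
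\begin{equation}\label{e:basic}
\tfrac12\kappa_T|\hat\theta_T-\theta_0|^2\le\Delta_T(\theta_0)-\Delta_T(\hat\theta_T)\le|\hat\theta_T-\theta_0|\sup_\Theta|\nabla\Delta_T| ,
\end{equation}
and the bound follows. $\square$

\paragraph{Proof of asymptotic normality in Theorem \ref{t:upper}}
The samples are generated from the latent process by an independent i.i.d.\ sequence, so the joint process is stationary and ergodic. The functions $(g_\theta-g_{\theta_0})/|\theta-\theta_0|$ form a relatively compact set for the uniform norm. Thus $\kappa_T\to\kappa$ almost surely, and $\hat\theta_T$ is consistent by \eqref{e:basic}.

The score $\nabla\ell_t(\theta_0)$ equals $\nabla d_t(\theta_0)$. By \eqref{e:md}, its partial sums differ by a quantity bounded in $L^2$ from those of the stationary ergodic martingale differences
\[
\sum_{j=0}^p\big(\E[\nabla\ell_{t+j}(\theta_0)\mid\mathcal G_t]-\E[\nabla\ell_{t+j}(\theta_0)\mid\mathcal G_{t-1}]\big).
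\]
The martingale central limit theorem gives $T^{-1/2}\sum_t\nabla\ell_t(\theta_0)\Rightarrow\mathcal N(0,V)$. By \eqref{e:md} again, $\E\nabla^2\ell_t(\theta_0)=J$, and $J$ is invertible because $\kappa>0$. The third derivatives are dominated by $C\Xi_t$. A Taylor expansion of the first-order condition and the ergodic theorem finish the proof. $\square$

\subsection{The lower bounds}

We treat both schemes at once. For sums, $\cS$, $[s]$, $P_0$, $\cH$ and $\D$ keep their meaning. For individual data we use only populations supported on $\{-1,1\}$. Given $(n,\bar Z)$, the sample is then a uniformly random arrangement, so $(n,\bar Z)$ carries all the information. In this scheme:
\begin{itemize}
\item $[s]$ is the mixture of such two-point populations whose mean has signed law $s\,d\varpi$, and $\cS=\{[s]:s\text{ bounded}\}$;
\item $P_0$ is the law of $(n,\bar Z)$ under $[1]$, $\cH=L^2(P_0)$, and $\D\sigma$ is the density with respect to this $P_0$.
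\end{itemize}
The map $\D$ is again linear and positive, and \eqref{e:D} holds.

The next lemma says that, beyond the threshold, any change in the regression function can be imitated by an almost invisible change in the law of the population.

\begin{lem}\label{l:dense}
Assume (A.2). Let $\theta\in\Theta_1$ and $x\in\cX$ satisfy $\Gamma(y(\theta,x))<\gamma$. Let $G(z)$ be a non-constant affine function of $g_\theta$, viewed as a function of the rescaled first lag, with $x$ fixed. For every bounded $s$ and every $\eps>0$, there is $\sigma\in\cS$ with
\[
\|\D\sigma\|\le\eps,\qquad\|\D(G\sigma)+\D[s]\|\le\eps .
\]
\end{lem}

\paragraph{Proof of Lemma \ref{l:dense}}
Let $(f,f^*)\in\cH^2$ be orthogonal to all pairs $(\D\sigma,\D(G\sigma))$. It suffices to prove that $\langle f^*,\D[s]\rangle=0$. Let $F_0(z)$ and $F_0^*(z)$ be the expectations of $f$ and $f^*$ under the one-point population (sums) or two-point population (individual data) with mean $z$. Then $\langle f^*,\D[s]\rangle=\int F_0^*s\,d\varpi$, and orthogonality gives $F_0+GF_0^*=0$ almost everywhere. Choose $y>y(\theta,x)$ with $\Gamma(y)<\gamma$. We show that $F_0$ and $F_0^*$ extend holomorphically to $\cE_y$.

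\emph{Sums.} Let $i\ge2$ and apply Lemma \ref{l:struct} with $g=0$. Differentiate the identity for $l=1$ and subtract the identity for $l=2$. This gives $G'\,\partial^{i+1}F_i^*=0$. Since $G'$ does not vanish, $F_i^*$ is a polynomial of degree at most $i$, and hence so is $F_i$. Thus, for $\deg P<k$,
\[
\E[\hat f_k(n)P(1/n)]=P(0)\hat F_{0,k}+P'(0)\hat F_{1,k},
\]
where $\hat F_{i,k}$ is the $k$th Chebyshev coefficient of $F_i$. Take the polynomials of Lemma \ref{l:ext}(ii). The choice $P(u)=uP_{k-2}(u)$ gives $|\hat F_{1,k}|\le e^{-ky+o(k)}$. The choice $P=P_{k-2}$ then gives the same bound for $|\hat F_{0,k}|$. By \eqref{e:cheb}, $F_0$ extends to $\cE_y$. The same argument applies to $F_0^*$.

\emph{Individual data.} Index the values of $\bar Z$ by the number $j$ of draws equal to $1$. Then
\[
P_0(j\mid n)=4^{-n}\binom{2j}j\binom{2n-2j}{n-j}\ge\frac1{4(n+1)},
\]
so $q_n|f(n,j)|\le2\|f\|\sqrt{(n+1)q_n}$. On $\cE_y$, the $n$th term of
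\[
F_0(z)=\sum_nq_n\sum_jf(n,j)\binom nj\Big(\frac{1+z}2\Big)^j\Big(\frac{1-z}2\Big)^{n-j}
\]
has modulus at most $2\|f\|\sqrt{(n+1)q_n}\,(\cosh y)^n$. This is summable because $\gamma>2\log\cosh y$. Again the same applies to $F_0^*$.

Suppose now that $F_0^*\not\equiv0$. Then $-F_0/F_0^*$ is a meromorphic extension of $G$ to $\cE_y$. Its derivative is a non-zero multiple of $e^\eta/(1+\delta+e^\eta)$, where $\eta$ is the linear predictor. This function has a simple pole in $\cE_y$, because $y>y(\theta,x)$. But the derivative of a meromorphic function has no simple pole. Hence $F_0^*=0$. $\square$

\paragraph{A family of Markov chains}
Assume (A.1) and (A.3). Choose $v\ne0$ with $\theta_*+v\in\Theta_1$, and put $\theta_h=\theta_*+hv$ for $0\le h\le h_0\le1$. Here $h_0>0$ is so small that $\alpha_1\ne0$ along this segment. Let $\cX_0$ consist of $m+1$ affinely independent points of $\cX$. If $\Gamma(y_*)<\gamma$, take them so close to $x_*$ that $\Gamma(y(\theta_*,x))<\gamma$ on $\cX_0$.

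By (A.1), there is $\bar z<1$ such that the functions
\[
G_{h,x}(z)=\frac12+\frac{g_{\theta_h}(\lambda_0+rz,x)-\lambda_0}{2r\bar z}
\]
take values in a fixed compact subset of $(0,1)$. The other lags do not enter and are omitted. For $b=\pm1$, choose a probability density $s_b$ with respect to $\varpi$, bounded above and away from zero, with mean $b\bar z$. Call a family of probability laws $Q_{b,x}\in\cS$ \emph{admissible} if
\[
Q_{b,x}(z)=b\bar z\qquad\text{and}\qquad Q_{b,x}\ge\tfrac12[s_b].
\]
An admissible family and a value of $h$ define a chain with an auxiliary sign $b_t$. Given $b_t$ and the past, draw $X_{t+1}$ uniformly from $\cX_0$, and then draw $\mu_t$ from $Q_{b_t,X_{t+1}}$. Set $b_{t+1}=1$ with probability $G_{h,X_{t+1}}(z_t)$, and $b_{t+1}=-1$ otherwise. The signs form a two-state Markov chain with transition probabilities bounded away from zero. We take the stationary version, which is ergodic. Since $\E[z_{t+1}\mid\mathcal F_t]=\bar z(2G_{h,X_{t+1}}(z_t)-1)$, equation \eqref{e:dyn} holds with parameter $\theta_h$.

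We reveal the signs to the statistician, which can only lower the risk. Given $b_t=b$, $X_{t+1}=x$ and the earlier augmented data, the triple $(n_t,\bar Z_t,b_{t+1})$ has density
\begin{equation}\label{e:ker}
\D(G_{h,x}Q_{b,x})\ \text{ on }\{b_{t+1}=1\},\qquad\D((1-G_{h,x})Q_{b,x})\ \text{ on }\{b_{t+1}=-1\}.
\end{equation}
Both functions are bounded below by a positive constant that does not depend on $h$ or on the admissible family.

\begin{lem}\label{l:two}
Each of these chains has $\kappa>0$. Moreover, there are $c>0$ and $T_0$, not depending on $h$ or on the admissible families, with the following property. If $T\ge T_0$, and two chains with parameters $\theta_*$ and $\theta_h$ give augmented data within $1/2$ in total variation, then $\cR_T\ge ch^2$.
\end{lem}

\paragraph{Proof of Lemma \ref{l:two}}
Let $\mathcal D$ be the set of functions $\int_0^1u^\top\nabla g_{\theta_h+s\varrho u}\,ds$ on $I^p\times\cX_0$, where $|u|=1$, $\varrho\ge0$, $0\le h\le h_0$ and $\theta_h+\varrho u\in\Theta$. It is compact for the uniform norm, and it contains the difference quotients that define $\kappa_T$.

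No element of $\mathcal D$ vanishes identically. For $\varrho>0$, vanishing means $\delta+e^\eta=\delta_h+e^{\eta_h}$, where $\eta$ and $\eta_h$ are the linear predictors of $\theta_h+\varrho u$ and $\theta_h$. Differentiating once and twice in the first lag shows that the two values of $\alpha_1$ agree, and then that $\eta=\eta_h$. So the two parameters coincide, a contradiction. For $\varrho=0$, vanishing means that the affine function $u_\omega+u_\alpha^\top\lambda+u_\beta^\top x$ equals $-u_\delta e^{-\eta_h}$. This forces $u_\delta=0$, and then $u=0$.

By admissibility, the law of the rescaled $W_t$, given the chain up to $b_{t-p}$, dominates a fixed multiple of the product of $\varpi^{\otimes p}$ and the uniform law on $\cX_0$. The conditional mean of $d(W_t)^2$ is therefore at least some $c>0$ for every $d\in\mathcal D$. In particular $\kappa>0$. The deviations from these conditional means are bounded and uncorrelated at lags $p$ or more. Chebyshev's inequality, applied on a finite net of $\mathcal D$, gives $\PP(\kappa_T\ge c/2)\ge7/8$ for $T\ge T_0$.

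If the total variation is at most $1/2$, then under one of the two chains any given estimator errs by at least $h|v|/2$ with probability at least $1/4$. Intersecting this event with $\{\kappa_T\ge c/2\}$ proves the lemma. $\square$

\paragraph{Proof of Theorem \ref{t:main}}
The upper bounds are given by Theorem \ref{t:upper}. For the lower bounds, write $G_h=G_{h,x}$ and $\dot G=\partial_hG_h|_{h=0}$. Fix $\eps>0$ and suppose that, for each of the finitely many pairs $(b,x)$, there is $\sigma\in\cS$ with
\begin{equation}\label{e:approx}
\|\D\sigma\|\le\eps,\qquad\|\D(G_0\sigma)+\D[\dot Gs_b]\|\le\eps .
\end{equation}
Define $\Pi\sigma=[\sigma(1)+2\sigma(z)z]$. Since $\int z^2d\varpi=1/2$, the measure $\sigma-\Pi\sigma$ has zero mass and zero mean. By \eqref{e:D}, the function defining $\Pi\sigma$ is bounded by $3\eps$. Write $\sigma=\sigma^1-\sigma^0$ with nonnegative $\sigma^0,\sigma^1\in\cS$, and put
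\[
Q^i_{b,x}=[s_b]+h(\sigma^i-\Pi\sigma^i),\qquad i=0,1 .
\]
Both families are admissible for small $h$. Use $Q^0$ with parameter $\theta_*$, and $Q^1$ with parameter $\theta_h$. We have
\begin{align*}
\D(Q^1-Q^0)&=h\,\D(\sigma-\Pi\sigma),\\
\D(G_hQ^1-G_0Q^0)&=h\big(\D[\dot Gs_b]+\D(G_0\sigma)-\D(G_0\Pi\sigma)\big)+O(h^2).
\end{align*}
The remainder is uniform in the observation, with a constant that may depend on $\sigma$. For $h$ small enough, both differences thus have norm at most $5\eps h$.

Since the densities \eqref{e:ker} are bounded below, the $\chi^2$ divergence between the two transition laws is at most $C\eps^2h^2$, with $C$ independent of $\eps$. The stationary laws of the initial sign differ by $O(h)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the augmented data is at most $C(T+p)\eps^2h^2+O(h^2)$. Take $h=c'/(\eps\sqrt T)$, with $c'$ small and independent of $\eps$. Pinsker's inequality and Lemma \ref{l:two} give
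\[
\liminf_{T\to\infty}T\cR_T\ge c/\eps^2 .
\]
For every $q$, \eqref{e:approx} holds with $\sigma=0$ and a large enough $\eps$. Hence $\liminf T\cR_T>0$. If $\gamma>\Gamma(y_*)$, Lemma \ref{l:dense} gives \eqref{e:approx} for every $\eps>0$, and so $T\cR_T\to\infty$. $\square$

\paragraph{Proof of Theorem \ref{t:light}}
For the lower bounds it suffices to treat individual data. Write $G=G_{0,x}$. We first show that, for real polynomials $A,B$ of degree at most $N$, where $N\ge1$, and with norms in $L^2(\varpi)$,
\begin{equation}\label{e:indep}
\|B\|\le C^N\|A+GB\| .
\end{equation}
Let $H=A+GB$. We may assume that $\|B\|=1$ and $\eps:=\|H\|\le1$. Then $\|A\|\le2$, so by \eqref{e:cheb} both polynomials are bounded by $C^N$ on any fixed compact set. Fix $0<y<y_*$. We have
\[
|\hat H_k|\le\min(\eps,C^Ne^{-ky})\le C^N\sqrt\eps\,e^{-ky/2},
\]
and so $|H|\le C^N\sqrt\eps$ on $\cE_{y/4}$. Continue $H$ along a fixed finite chain of discs that winds once around one branch point of $G$ and ends by covering $[-1,1]$. The result is $H+c_0B$, where $c_0\ne0$ is the increment of $G$. Along the chain, the continuation is bounded by $C^N$. Hadamard's three-circles theorem, applied to each disc in turn, gives $|H+c_0B|\le C^N\eps^\vartheta$ on $[-1,1]$, for a fixed $\vartheta\in(0,1/2]$. Thus $|c_0|\le C^N\eps^\vartheta$, which proves \eqref{e:indep}.

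By \eqref{e:indep}, the linear form $A+GB\mapsto\int(G_{h,x}-G)Bs_b\,d\varpi$ is well defined on the space of such functions, and its norm is at most $hC^N$. Let $s$ be its Riesz representer in that space. Polynomials of degree at most $N$ satisfy $\|P\|_\infty\le\sqrt{2N+1}\,\|P\|$, so \eqref{e:indep} also gives $\|s\|_\infty\le hC^N$. For every polynomial $B$ of degree at most $N$,
\[
\int Bs\,d\varpi=0,\qquad\int BG\,(s_b+s)\,d\varpi=\int BG_{h,x}\,s_b\,d\varpi .
\]
Take $h=e^{-C'N}$ with $C'$ large. Then $Q^0_{b,x}=[s_b+s]$ and $Q^1_{b,x}=[s_b]$ are admissible. Use them with $\theta_*$ and $\theta_h$ respectively. Binomial probabilities are polynomials of degree $n$ in $z$, so the densities \eqref{e:ker} of the two chains agree on $\{n\le N\}$. The choice $B=1$ shows that the two sign chains have the same law. The total variation between the laws of the augmented data is therefore at most $(T+p)\PP(n_t>N)$.

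If $n_t$ is bounded, this is zero for a fixed $N$ and all $T$, which proves (ii). In the Poisson case it tends to zero for $N=\lceil2\log T/\log\log T\rceil$. Lemma \ref{l:two} then gives $\cR_T\ge\exp(-C\log T/\log\log T)$.

For the upper bound in (i) it suffices to treat sums. The nodes $1,\dots,k$ in \eqref{e:lag} have $|c_j|=\binom kjj^k/k!\le(2e)^k$, so $K_k\le C^kk!$. Use \eqref{e:est} with $U_{j,t}=w_j(n_t)\psi_j(\bar Z_t)$, and with all Chebyshev indices restricted to at most $k$. Fix $0<y_2<y_*$. The truncation changes $g_\theta$, $g_\theta^2$ and their gradients by $O(e^{-ky_2})$, and now $\E\Xi_t^2\le CK_k^p$. The proof of Theorem \ref{t:upper} therefore gives
\[
\E\sup_\Theta|\nabla\Delta_T|^2\le C\big(K_k^p/T+e^{-2ky_2}\big).
\]
For $k=\lfloor\log T/(2p\log\log T)\rfloor$ we have $K_k^p\le T^{1/2+o(1)}$. Inequality \eqref{e:basic} yields $\cR_T\le\exp(-c\log T/\log\log T)$. $\square$

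\section{Conclusions}

For bounded variables and exogenous sampling, a time-varying sample size supplies the information needed to correct for sampling error without modelling it. For first-order softplus autoregressions, and more generally under (A.3), we found the critical tail exponent for the parametric rate, both with sums and with individual records. We have not determined the behaviour at the critical exponent, the exact rate for finite exponents above it, or the threshold for higher-order parameter sets that violate (A.3). Unbounded population means and sample sizes that respond to the state of the population also remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. \emph{Econometric Theory} 37.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2010). Online learning of noisy data with kernels. arXiv:1005.2296.

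Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89.

Deaton, A. (1985). Panel data from time series of cross-sections. \emph{J. Econometrics} 30.

Debaly, Z. M., Marchand, P. and Montoro Girona, M. (2022). Autoregressive models for time series of random sums of positive variables: application to tree growth as a function of climate and insect outbreaks. arXiv:2203.04926.

Dennis, B., Ponciano, J. M., Lele, S. R., Taper, M. L. and Staples, D. F. (2006). Estimating density dependence, process noise, and observation error. \emph{Ecological Monographs} 76.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.} 72.

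Evans, S. N. and Zhou, X. (1999). Identifiability of exchangeable sequences with identically distributed partial sums. \emph{Electron. Commun. Probab.} 4, 9--13.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

Jiao, J., Han, Y. and Weissman, T. (2018). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. \emph{J. Approx. Theory} 99.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lin, J. (2016). A negative answer to a problem of Aldous on determination of exchangeable sequences. \emph{Electron. J. Probab.} 21, no.\ 30.

Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

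Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. \emph{Econometrica} 72.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.

Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19.

Wei\ss, C. H., Zhu, F. and Hoshiyar, A. (2022). Softplus INGARCH models. \emph{Statistica Sinica} 32.
\par}

\end{document}
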